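# Strings Simulate Branching Programs on Random Reversible Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dual DFA problem the examples are automata, and a concept is a string, denoting the automata that accept it. Cohen showed that these concepts are hard to learn, using automata built to evaluate formulae. We show that strings need no such help from the examples. Suppose that a width-$n$ permutation branching program of polynomial length reads the transition table of an $n$-state reversible automaton and computes an even permutation of the states, in a way that does not depend on their names. Then one fixed string of polynomial length induces that permutation on almost every such automaton. The converse also holds. A worst-case version, with quasi-polynomial overhead, makes Lubotzky's theorem on word maps quantitative for alternating groups. Two results on learning from uniformly random reversible automata follow. First, under a standard cryptographic assumption, no efficient learner beats a rule that ignores the sample by more than $O(n^{-2})$. Second, with no assumption, strings are polynomially predictable in this setting if and only if general branching programs are polynomially predictable under the uniform distribution.

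**Keywords:** computational learning theory, random automata, word maps, branching programs, inductive logic programming

## 1. Introduction

Perhaps the simplest concept over structured examples is a path: start at the root of a graph, follow a fixed sequence of arc labels, and test the node that is reached. Cohen (1998) called the task of learning such concepts the *dual DFA problem*. He proved it cryptographically hard, and deduced hardness results for description logics, determinate Prolog clauses, and straight-line programs.

In his proof the examples do much of the work, since each one is an automaton designed to evaluate formulae. Later negative results for path queries also rely on designed examples (ten Cate et al., 2024). Cohen closed by asking what happens in a less adversarial setting, such as one in which the states are labeled at random. There is reason for optimism, as randomness does help when the automaton is the *target* (Freund et al., 1993; Cheng, 2026). Behind his question lies a more basic one. How much can a single path express about an example that nobody designed?

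We answer this for *reversible* automata, in which each letter permutes the states and has an inverse letter. A string would seem to be very weak on a random automaton of this kind. It cannot name a state, inspect a transition, or branch. Our main result is that strings are nevertheless polynomially equivalent to width-$n$ permutation branching programs, which can do all three. The equivalence covers every map to even permutations that respects renaming of the states. In particular, it covers every such map in $\mathrm{NC}^1$.

In algebraic terms this is a result about word maps. Maurer and Rhodes (1965) showed that words *with constants* express every function on a finite nonabelian simple group, and Barrington (1989) gave an efficient counterpart of this for programs over a group. For words *without* constants, Kassabov and Nikolov (2013) found a word whose nontrivial values on $A_n$ are the 3-cycles. Lubotzky (2014) then showed that on a finite nonabelian simple group $G$, every automorphism-equivariant function that is trivial on non-generating pairs is a word map. He gave the length bound $|G|^{|G|^2}$ and asked for quantitative versions. For $G=A_n$ and functions with polynomial-length programs, we obtain length polynomial in $n$ on almost all pairs, and quasi-polynomial in $n$ on all pairs. We know of no earlier efficient simulation of this kind by words without constants.

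The simulation determines the complexity of learning when both the transitions and the labels are random. With three permutations and their inverses, the dual DFA problem is equivalent to learning arbitrary branching programs under the uniform distribution. If factoring Blum integers is hard, then the whole permutation induced by a string can be pseudorandom, and training data is essentially useless.

Section 2 gives definitions, and Section 3 proves the simulation. Section 4 treats learning, and Section 5 draws consequences for first-order representations. One probabilistic estimate is deferred to the appendix.

## 2. Preliminaries

Logarithms are to base 2, and $n$ is always sufficiently large. Permutations act on the right. We write $h^\pi=\pi^{-1}h\pi$ and $[h,k]=h^{-1}k^{-1}hk$, and use the same notation for strings. We write $\bar h$ for whichever of $h$ and $h\cdot(1\,2)$ is even.

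Fix $r\ge2$ and the alphabet $\{a_1^{\pm1},\dots,a_r^{\pm1}\}$. A *table* of degree $n$ is a tuple $g=(g_1,\dots,g_r)\in S_n^r$. The *value* $w(g)$ of a string $w$ is obtained by substituting $g_i$ for $a_i$. A *reversible automaton* consists of a table $g$ and a set $Q\subseteq\{1,\dots,n\}$. It accepts $w$ if $w(g)$ takes state 1 into $Q$. A *random* table or automaton is a uniformly distributed one.

A table is *full* if the group $\langle g\rangle$ contains the alternating group of its degree. Its *diameter* is the least $D$ such that every element of $\langle g\rangle$ is the value of a string of length at most $D$. Let $\mathcal F(n,D)$ be the set of full tables of degree $n$ and diameter at most $D$. A map $F$ from tables to permutations is *equivariant* if $F(g^\pi)=F(g)^\pi$ for all $\pi\in S_n$. Every string defines an equivariant map.

A *test* is a statement "$pg_i=q$" about states $p,q$. An *instruction* consists of a test and two permutations $\alpha,\beta\in A_n$. Its value is $\alpha$ if the test holds and $\beta$ otherwise. A *program* $P$ is a sequence of instructions, and $P(g)$ is the product of their values. Thus a program is a width-$n$ permutation branching program with even instructions. A map $F$ *has formulae of size $s$* if each statement "$pF(g)=q$" is expressed by a boolean formula of size $s$ in the tests.

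Let $t_i=(1\,2\,i)$ and $t=(t_3,\dots,t_n)$. A *list* is any tuple indexed by $3,\dots,n$. A list of permutations is *trivial* if every entry is the identity, and is a *frame* if it equals $t^\pi$ for some $\pi\in S_n$. This $\pi$ is unique and easy to compute. For each $\alpha\in A_n$, fix a word $W_\alpha$ of length $O(n)$ in variables $x=(x_3,\dots,x_n)$ with $W_\alpha(t)=\alpha$. Then $W_\alpha(t^\pi)=\alpha^\pi$.

We will use four known facts.

**(F1)** Let $\mathrm{Rel}(x)$ consist of the words $x_i^3$ and $(x_ix_j)^2$ for $i\neq j$. These are defining relators for $A_n$ on the generators $t$ (Carmichael, 1923). Since $A_n$ is simple and its automorphisms are conjugations in $S_n$, a list of elements of $S_m$ with $m\le n$ satisfies the relators exactly when it is trivial, or $m=n$ and it is a frame.

**(F2)** If $m\ge6$ and $1\ne\rho\in A_m$, then every element of $A_m$ is a product of $O(m)$ conjugates of $\rho^{\pm1}$ in $A_m$. Indeed, the commutator of $\rho$ with some 3-cycle is a nontrivial element of a copy of $A_6$, and a product of boundedly many conjugates of this element is a 3-cycle.

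**(F3)** Form a *random string* by repeatedly appending nothing, with probability $1/2$, or else a uniformly chosen letter. On any table of degree at most $n$ and diameter at most $D$, its value after $\mathrm{poly}(r,n,D,\log(1/\theta))$ steps is within total variation distance $\theta$ of uniform on $\langle g\rangle$ (Diaconis & Saloff-Coste, 1993).

**(F4)** A random table lies in $\mathcal F(n,n^3)$ with probability $1-o(1)$ (Helfgott et al., 2015, improving Babai & Hayes, 2005). Every generating set of $A_n$ or $S_n$ has diameter $\exp(O(\log^4n\log\log n))$ (Helfgott & Seress, 2014).

Finally, programs are at least as powerful as formulae.

**PROPOSITION 1** *If $F:S_n^r\to S_n$ has formulae of size $s$, then $g\mapsto\overline{F(g)}$ is computed by a program of length $\mathrm{poly}(n,s)$.*

**Proof:** Barrington's argument converts a formula and a 3-cycle $\tau$ into a program, of length polynomial in the formula size, whose value is $\tau$ if the formula is true and 1 otherwise. One balances the formula, implements negation by multiplying by a constant, and implements conjunction by writing $\tau$ as a commutator of two 3-cycles. By concatenation, $\tau$ can be replaced by any even permutation at the cost of a factor $n$.

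Let $h=F(g)$. Let $h_i$ send each $p\le i$ to the rank of $ph$ among $1h,\dots,ih$, and fix the other points. Then $h_1=1$ and $h_n=h$, and $h_{i-1}^{-1}h_i$ is the cycle $(d\ \,d{+}1\,\cdots\,i)$, where $d=ih_i$. Hence
$$\bar h=\prod_{i=2}^n \bar h_{i-1}^{-1}\bar h_i .$$
The $i$-th factor is even, and is determined by $d$ and the signs of $h_{i-1}$ and $h_i$. Ranks and signs are found by counting comparisons, so each of these at most $4n$ cases is recognized by a formula of size $\mathrm{poly}(n,s)$. Concatenating the corresponding programs proves the claim. ■

## 3. The expressive power of strings

Our main result is the following.

**THEOREM 1** *Let $F:\mathcal F(n,D)\to A_n$ be equivariant. If $F$ is computed by a program of length $S$, then there is a string $w$ of length $S\cdot\mathrm{poly}(n,D)$ such that*
$$w(g)=F(g)\qquad\text{for every }g\in\mathcal F(n,D).$$
*Conversely, if $F$ is computed by a string of length $L$, then it is computed by a program of length $L\cdot\mathrm{poly}(n)$.*

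By (F4), the choice $D=n^3$ covers almost all tables.

The proof has three stages. We first give strings a conditional statement, of the form "keep this frame unless one of these strings is nontrivial". We use it to select a frame on every table, which in effect names the states. We then use it again to read the table.

### 3.1. A conditional statement

We begin with the familiar use of commutators as conjunctions.

**LEMMA 1** *Let $z_1,\dots,z_N$ be nontrivial elements of $A_n$. There is a list $C(x;y_1,\dots,y_N)$ of words of length $O(n^2N^2)$ such that $C(t;z_1,\dots,z_N)=t$, and such that, in any group, $C$ is trivial whenever some $y_j$ is the identity.*

**Proof:** For a 3-cycle $\tau$ and a nonempty set $J$ of indices, we build a word that has value $\tau$ at $(t;z_1,\dots,z_N)$ and is trivial when $y_j=1$ for some $j\in J$. If $J=\{j\}$, then by (F2) we can take a product of $O(n)$ words $(y_j^{\pm1})^{W_\beta(x)}$. Otherwise, split $J$ in half, write $\tau=[\tau_1,\tau_2]$ with 3-cycles $\tau_1,\tau_2$, and take the commutator of the words for the two halves. Each of the $\lceil\log N\rceil$ levels multiplies the length by at most 4. Apply this to $\tau=t_3,\dots,t_n$. ■

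Negation is harder, since it must produce the identity precisely when its argument is *not* the identity. We will use a nontrivial argument to scramble a permutation of large order. Among many scrambled copies, one will have small order, and Lemma 1 can detect this.

Call a table *good* if it is full, its degree $m$ satisfies $\log n<m\le n$, and its diameter is at most $D$. In the next lemma the number $r$ may be as large as $n$.

**LEMMA 2** *Let $Y$ be a list of strings, and let $R_1,\dots,R_k$ be strings, all of length at most $L$. There is a list $Y'=\mathrm{VETO}(Y;R_1,\dots,R_k)$ of strings of length $L\cdot\mathrm{poly}(n,D,k)$ with these properties.*

*(a) If $g$ is good, every $R_j(g)=1$, and $Y(g)$ is a frame or trivial, then $Y'(g)=Y(g)$.*

*(b) If $g$ is good and some $R_j(g)\ne1$, then $Y'(g)$ is trivial.*

*(c) If $g$ has degree at most $\log n$, then $Y'(g)$ is trivial.*

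*A randomized algorithm finds such a list in time $\mathrm{poly}(n,D,k,L)$, with failure probability at most $\exp(-n^2)$.*

**Proof:** A *scrambler* is a concatenation of $T$ independent steps. With probability $1/2$ a step is empty. Otherwise it is $([R_j,a_i]^{\pm1})^u$, where $j$, $i$ and the sign are uniform and $u$ is a random string as in (F3). If every $R_j(g)=1$, then every scrambler has value 1.

Suppose instead that $g$ is good of degree $m$ and some $R_j(g)\neq1$. We claim that, for a suitable $T=\mathrm{poly}(n,k)$, the value of a scrambler is within distance $1/n$ of uniform on $A_m$.

Assume first that $u(g)$ is exactly uniform on $\langle g\rangle$. The value $\rho$ of a step of the second kind is then an element of $A_m$ whose distribution is invariant under conjugation in $A_m$ and under inversion. The centralizer of $A_m$ in $S_m$ is trivial, so $\rho\ne1$ with probability at least $1/(kr)$.

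Let $\Pi$ be a nontrivial irreducible unitary representation of $A_m$, with character $\chi$. Put
$$\nu(h)=\frac{\|\Pi(h)-I\|_{\mathrm{HS}}}{\sqrt{2\chi(1)}},\qquad\text{so that}\qquad \nu(h)^2=1-\frac{\operatorname{Re}\chi(h)}{\chi(1)}.$$
The function $\nu$ is subadditive, and invariant under conjugation and inversion. The mean of $\nu^2$ is 1, so $\nu(h)\ge1$ for some $h$. By (F2), $\nu$ is therefore at least $1/\kappa$ at every nontrivial element, where $\kappa=O(n)$.

By Schur's lemma, the distribution of one step acts in $\Pi$ as the scalar $1-\frac12\mathbb E\,\nu(\rho)^2$. This lies between 0 and $1-1/(2kr\kappa^2)$. By the Plancherel formula, the distance from uniform after $T$ steps is at most
$$\sqrt{m!}\,\bigl(1-1/(2kr\kappa^2)\bigr)^T .$$
This is at most $1/(2n)$ for some $T=\mathrm{poly}(n,k)$. Taking $\theta=1/(2nT)$ in (F3) accounts for the actual strings $u$, and proves the claim.

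Now let $e_0=\mathrm{lcm}(1,\dots,\lfloor\log n\rfloor)$. By the prime number theorem, $e_0\le n^{3/2}$. Let $z\in A_n$ have order greater than $n^{3/2}$. Two disjoint cycles of consecutive odd lengths near $n/3$ will do. Let $e_1,\dots,e_N$ list each of $1,\dots,n$ exactly $n^4$ times, and draw independent scramblers $s_1,\dots,s_N$. Put
$$y_0=W_z(Y)^{e_0},\qquad y_j=\bigl(W_z(Y)\,s_j\bigr)^{e_j}\quad(1\le j\le N).$$
Define $Y'=C(Y;y_0,\dots,y_N)$, where $C$ is given by Lemma 1 for the nontrivial elements $z^{e_0},\dots,z^{e_N}$.

In case (a) every $s_j(g)$ is 1. If $Y(g)=t^\pi$, then $y_j(g)=(z^{e_j})^\pi$ for all $j$, and so $Y'(g)=t^\pi$. If $Y(g)$ is trivial, then so is $Y'(g)$. In case (c) we have $y_0(g)=1$.

In case (b), whatever $Y(g)$ may be, the value of $W_z(Y)s_j$ is within $1/n$ of uniform on a coset of $A_m$ in $S_m$. That coset contains all the $e$-cycles for one $e\in\{m-1,m\}$, and they make up a fraction $2/e\ge2/n$ of it. Hence each of the $n^4$ indices $j\ge1$ with $e_j=e$ has $y_j(g)=1$ with probability at least $1/n$, independently. So (b) fails for this $g$ with probability at most $\exp(-n^3)$. There are at most $n(n!)^n$ good tables, and a union bound completes the proof. ■

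Random walks, small powers and a tree of commutators were combined by Kozma and Thom (2016) to construct short laws for $S_n$. Lemma 2 can be viewed as a law that the strings $R_j$ switch on and off.

We will use two consequences repeatedly. Let $g$ be good. First, if $Y(g)$ is trivial, then so is the value of any $\mathrm{VETO}(Y;\dots)$. Second, by (F1), the list $\mathrm{VETO}(Z;\mathrm{Rel}(Z))$ has value $Z(g)$ if $Z(g)$ is a frame, and is trivial otherwise.

### 3.2. Naming the states

**LEMMA 3** *There is a list $Z$ of strings of length $\mathrm{poly}(n,D)$ such that $Z(g)$ is a frame for every $g\in\mathcal F(n,D)$. A randomized algorithm finds it in time $\mathrm{poly}(n,D)$, with failure probability at most $2^{-n}$.*

**Proof:** Let $c=(3\,4\cdots n)$ if $n$ is odd, and $c=(1\,2)(3\,4\cdots n)$ if $n$ is even. Then $c\in A_n$, and $t_i=(t_3^{\,c^{i-3}})^{\varepsilon_i}$ for suitable signs $\varepsilon_i$. Choose $e\equiv1\pmod 6$ with $n-8\le e\le n-3$. A *candidate* is the list of strings $((v^e)^{u^{i-3}})^{\varepsilon_i}$, where $u$ and $v$ are independent random strings with $\theta=n^{-7}$.

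Fix $g\in\mathcal F(n,D)$, and suppose first that $u(g)$ and $v(g)$ are exactly uniform on $\langle g\rangle$. With probability at least $1/(2n)$ we have $u(g)=c^\pi$ for some $\pi$. With probability at least $1/(360n)$, the permutation $v(g)$ consists of an $e$-cycle, a 3-cycle, and at most five fixed points. In that case $v(g)^e$ is a uniformly distributed 3-cycle, and it equals $t_3^\pi$ with probability at least $3/n^3$. When all this happens, the candidate has value $t^\pi$. So an actual candidate is a frame on $g$ with probability at least
$$1/(240n^5)-2n^{-7}\ge n^{-6}.$$

Draw $N=n^8$ independent candidates $Z^{(1)},\dots,Z^{(N)}$. Except with probability $(n!)^r\exp(-n^2)$, on every $g\in\mathcal F(n,D)$ at least one of them is a frame. Put
$$Y^{(j)}=\mathrm{VETO}\bigl(Z^{(j)};\mathrm{Rel}(Z^{(j)})\bigr),\qquad X^{(j)}=\mathrm{VETO}\bigl(Y^{(j)};Y_3^{(1)},\dots,Y_3^{(j-1)}\bigr),$$
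with $X^{(1)}=Y^{(1)}$. If $j$ is the first index for which $Z^{(j)}(g)$ is a frame, then $X^{(j)}(g)$ is that frame. For every other $j$ it is trivial. Hence the strings $Z_i=X_i^{(1)}\cdots X_i^{(N)}$ are as required. The calls to VETO are nested only two deep, so the lengths are polynomial. Their failure probabilities add at most $2N\exp(-n^2)$. ■

Guessing standard generators and checking a presentation is the usual way to recognize $A_n$ as a black-box group (Beals et al., 2003). Here the checking and the selection are done by the string itself.

### 3.3. Reading the table

Call a table of degree $n$ *tame* if its restriction to each orbit either is good or has degree at most $\log n$. Every table in $\mathcal F(n,D)$ is tame. When $Z(g)=t^\pi$, we write $\hat g=g^{\pi^{-1}}$. This is the table $g$ with its states named according to the frame.

**LEMMA 4** *Let $Z$ be any list of strings of length at most $L$, and let $P$ be a program of length $S$. There is a string $w$ of length $SL\cdot\mathrm{poly}(n,D)$ such that, for every tame $g$,*
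$$w(g)=\begin{cases}P(\hat g)^\pi&\text{if }Z(g)=t^\pi,\\ 1&\text{if }Z(g)\text{ is not a frame.}\end{cases}$$
*Moreover, $w$ is a concatenation of strings $W_\alpha(X)$, where each list $X$ is a frame or trivial on every table in $\mathcal F(n,D)$.*

**Proof:** Let $Y=\mathrm{VETO}(Z;\mathrm{Rel}(Z))$. For each $i$ and all 3-cycles $\sigma,\tau$, let $E_{i,\sigma,\tau}$ be the first entry of
$$\mathrm{VETO}\bigl(Y;\ W_\sigma(Y)^{a_i}\,W_\tau(Y)^{-1}\bigr).$$
For states $p$ and $q$, let
$$Y^{i,p,q}=\mathrm{VETO}\bigl(Y;\ \text{all }E_{i,\sigma,\tau}\text{ such that }\sigma\text{ moves }p\text{ and }\tau\text{ fixes }q\bigr).$$
To obtain $w$, replace each instruction of $P$, with test "$pg_i=q$" and permutations $\alpha,\beta$, by the string
$$W_{\alpha\beta^{-1}}(Y^{i,p,q})\,W_\beta(Y).$$
The calls to VETO are nested three deep, which gives the length bound.

Suppose that $g$ is tame and $Z(g)=t^\pi$. Then $g$ is transitive, hence good, and $Y(g)=t^\pi$. The string $W_\sigma(Y)^{a_i}W_\tau(Y)^{-1}$ has value $(\sigma^{\hat g_i}\tau^{-1})^\pi$. Thus $E_{i,\sigma,\tau}(g)\ne1$ exactly when $\sigma^{\hat g_i}=\tau$.

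*Case 1:* $p\hat g_i=q$. If $\sigma$ moves $p$, then $\sigma^{\hat g_i}$ moves $q$. So all the strings $E_{i,\sigma,\tau}$ in the definition of $Y^{i,p,q}$ have value 1, and $Y^{i,p,q}(g)=t^\pi$.

*Case 2:* $p\hat g_i\ne q$. Choose $\sigma$ moving $p$ and fixing $q\hat g_i^{-1}$. Then $\tau=\sigma^{\hat g_i}$ fixes $q$, and $E_{i,\sigma,\tau}(g)\neq1$. So $Y^{i,p,q}(g)$ is trivial.

The string for the instruction has value $\alpha^\pi$ in the first case and $\beta^\pi$ in the second. Hence $w(g)=P(\hat g)^\pi$.

Now suppose that $g$ is tame and $Z(g)$ is not a frame. Strings act separately on each orbit. On a good orbit $Z$ is not a frame, since the orbit is either the whole state set or has fewer than $n$ points. So $Y$ is trivial there, and so are all the later lists. On any other orbit all these lists are trivial by Lemma 2(c). Hence $w(g)=1$. ■

**Proof of Theorem 1:** Apply Lemma 4 to a program for $F$, with $Z$ from Lemma 3. If $g\in\mathcal F(n,D)$, then also $\hat g\in\mathcal F(n,D)$, and equivariance gives $w(g)=F(\hat g)^\pi=F(g)$.

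For the converse, let $h_j$ be the value of the first $j$ letters of the string. Since $F(g)$ is even, $F(g)=\prod_{j=1}^L\bar h_{j-1}^{-1}\bar h_j$. Each factor has the form $(1\,2)^{b}g_i^{\pm1}(1\,2)^{b'}$, where the bits $b,b'$ are fixed functions of the signs of $g_1,\dots,g_r$. Each factor is thus even and has formulae of size $\mathrm{poly}(n)$, and Proposition 1 applies. ■

The absence of constants is the main difficulty here. For lengths of words with constants on symmetric groups, see Schneider and Thom (2022). Short words with constants that read the images of a permutation appear in recent work on separating words (*Superpolylogarithmic lower bound*, 2026).

### 3.4. A version for all tables

At quasi-polynomial cost, the value of the string can be prescribed on every table.

**THEOREM 2** *Let $F$ be an equivariant map from the full tables of degree $n$ to $A_n$, computed by a program of length $S$. There is a string of length $S\cdot\exp(O(\log^5n\log\log n))$ whose value is $F(g)$ on every full table of degree $n$, and 1 on every other table of degree $n$.*

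**Proof:** By (F4), choose $D=\exp(O(\log^4n\log\log n))$ so that every full tuple of degree at most $n$ has diameter at most $D$. Say that a list of words in $x$ *kills* a list of permutations if its value there is trivial.

Apply Lemma 2 over the alphabet $x$ to get $\Phi'=\mathrm{VETO}(x;\mathrm{Rel}(x))$. This list fixes every frame, and kills every full list of degree less than $n$.

Let $N=\lfloor n^{1+\log n}\rfloor$. Let $z\in A_n$ be a product of disjoint cycles whose lengths are the odd primes up to $\sqrt n$. Its order exceeds $N$. Lemma 1, applied to $z,z^2,\dots,z^N$, gives a list
$$\Phi''(x)=C\bigl(x;W_z(x),W_z(x)^2,\dots,W_z(x)^N\bigr).$$
It fixes every frame, and kills every list that generates a group of order at most $N$. So $\Phi(x)=\Phi''(\Phi'(x))$ fixes frames and kills lists of both kinds. Its words have length $\exp(O(\log^4n\log\log n))$.

We claim that for $m\le n$, the $\lfloor\log m\rfloor$-fold iterate of $\Phi$ kills every list in $S_m$ other than a full list of degree $n$. The proof is by induction on $m$, the case $m=1$ being trivial. Let $H$ be the group generated by the list.

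- If $H$ is intransitive, apply the inductive hypothesis to each orbit.
- If $H$ is transitive and preserves a system of $d$ blocks, with $1<d<m$, then $\lfloor\log d\rfloor$ iterations give a list that fixes each block setwise. A further $\lfloor\log(m/d)\rfloor$ iterations kill it inside each block.
- If $H$ is primitive, then by Maróti (2002) it is full, or has order at most $\max(m^{1+\log m},|M_{24}|)\le N$, or is isomorphic to a permutation group of smaller degree. (The last case comprises the subgroups of $S_k\wr S_l$ acting in degree $\binom kj^l>kl$.) One iteration suffices in the first two cases, and induction handles the third.

Take the string of Lemma 4, with $Z$ from Lemma 3, and replace each list $X$ in it by its image under the $\lfloor\log n\rfloor$-fold iterate of $\Phi$. On a full table this changes nothing. On any other table, $X(g)$ lies in $\langle g\rangle$, so it is not full and is killed. ■

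The same proof applies to the program with constant value $\alpha\ne1$, since Lemma 4 does not require equivariance. It gives a word of length $\exp(O(\log^5n\log\log n))$ whose value is conjugate to $\alpha$ on full tables and is 1 on all others. In particular, this word tests whether two even permutations generate $A_n$. This is the word of Corollary 2 in Lubotzky (2014), where the length bound is $|A_n|^{|A_n|^2}$.

## 4. Hardness of the dual DFA problem on random automata

### 4.1. Background

We say that strings are *polynomially predictable on random reversible automata* if there is an algorithm with the following behavior. It is given $n,L,\epsilon,\delta$, and random $n$-state reversible automata labeled by whether they accept an unknown string of length at most $L$. It runs in time $\mathrm{poly}(n,L,1/\epsilon,1/\delta)$. With probability at least $1-\delta$, it outputs a polynomial-time hypothesis, possibly randomized, with error at most $\epsilon$. Predictability of boolean branching programs under the uniform distribution is defined in the same way, with the numbers of variables and nodes as the size parameters.

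Theorem 1 and (F4) do not by themselves prove hardness. A learner might draw enough examples to see many on which the simulation fails, and these might reveal the target. This is why Lemma 4 controls the value of the string on all tame tables. The following estimate is proved in the appendix.

**LEMMA 5** *Let $r\ge3$. There is a constant $c_0\ge3$ such that, for $D=n^{c_0}$, a random table is tame with probability $1-n^{-\Omega(\log n)}$. It is full with probability $1-O(n^{-2})$.*

For the rest of this section, $r\ge3$ is fixed and $D=n^{c_0}$.

### 4.2. Strings can be pseudorandom

One prediction rule needs no sample: guess "accept" if most states are accepting. Since $Q$ is independent of the table, the accuracy of this rule for every target string is
$$\beta_n=\mathbb E\,\frac{\max(|Q|,n-|Q|)}{n}\le\frac12+\frac1{2\sqrt n}.$$

We assume that there are pseudorandom functions in $\mathrm{NC}^1$. That is, there is an efficiently computable keyed family of boolean functions, each with formulae of polynomial size, that polynomial-size oracle circuits can distinguish from a random function only with negligible advantage. Such a family exists if factoring Blum integers is hard for polynomial-size circuits (Naor & Reingold, 2004).

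**THEOREM 3** *Under this assumption, there is a distribution on strings $w$ of length $\mathrm{poly}(n)$ with the following property. Polynomially many pairs $(g,w(g))$, for independent random tables $g$, are computationally indistinguishable from independent pairs $(g,h)$ in which $h$ is uniform on $A_n$ if $g$ is full, and $h=1$ otherwise.*

*Consequently, for every polynomial-time learner and all large $n$, there is a target string among these for which the learner classifies a fresh random automaton correctly with probability at most $\beta_n+O(n^{-2})$.*

**Proof:** Let $f$ be a pseudorandom function on $n^2$ bits. This is enough to encode a table and two numbers up to $n$. Assign to state $p$ the $n$-bit number $f(g,p,1)\cdots f(g,p,n)$. Let $\sigma$ be the permutation that sends each state to the rank of its number, with ties broken by index, and put $H_f(g)=\bar\sigma$. By Proposition 1, $H_f$ has a program of polynomial length.

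Fix $Z$ as in Lemma 3. Put $\Psi_f(g)=H_f(\hat g)^\pi$ if $Z(g)=t^\pi$, and $\Psi_f(g)=1$ if $Z(g)$ is not a frame. Lemma 4 gives a string $w_f$ that agrees with $\Psi_f$ on tame tables. Our distribution is that of $w_f$ for a random key.

By Lemma 5, replacing $w_f$ by $\Psi_f$ changes a sample of polynomial size with negligible probability. Given $Z$ and an oracle for $f$, one can compute $\Psi_f$ in polynomial time. We may therefore replace $f$ by a truly random function.

Two random tables are conjugate with probability at most $(n!)^{1-r}$. So, except with negligible probability, the tables $\hat g$ arising from the sample are distinct. Their values $H_f(\hat g)$ are then independent, and each is within distance $n^22^{-n}$ of uniform on $A_n$. Conjugation by $\pi$ preserves this. Finally, for tame $g$, the list $Z(g)$ is a frame exactly when $g$ is full. This proves the first statement.

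For the second, a distinguisher can draw the sets $Q$, train the learner on all pairs but the last, and check its prediction on the last. Consider the pairs $(g,h)$. If the last table is full, then the final state $1h$ is uniform and independent of everything the learner sees. The prediction is therefore correct with probability at most $\beta_n+O(n^{-2})$. The same bound must hold for $w_f$ on average over the key, and hence for some key. ■

This gives a negative answer to Cohen's question about random labels, even when the adversary also gives up the choice of transitions. A different recovery problem is studied by Chapuy and Perarnau (2026), who ask what a single random function $w(g)$ reveals about $w$. In Theorem 3 the learner sees the tables themselves, and any polynomial number of examples.

### 4.3. The exact complexity of prediction

The next result needs no cryptographic assumption. The branching programs in it are ordinary boolean ones, of unrestricted width. At polynomial size they compute exactly nonuniform logarithmic space.

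**THEOREM 4** *For each $r\ge3$, strings are polynomially predictable on random reversible automata if and only if branching programs are polynomially predictable under the uniform distribution.*

**Proof:** Suppose that strings are predictable. Let $B$ be a branching program on $k$ variables. By padding, we may assume that its nodes are $1,\dots,N$ for a known prime $N\ge5$, and that its source $v_0$ is not one of its two sinks. Let $v_+$ be the accepting sink. Take the least odd $n$ exceeding $2k$, $N+2$, $1/\epsilon$, $1/\delta$ and a suitable constant.

*The concept mapping.* We use a reversible simulation in the style of Cook and McKenzie (1987). An assignment $\eta$ gives each non-sink node $v$ a successor $v_\eta$. These edges form two trees, one for each sink. The product of the transpositions $(v\ v_\eta)$, in any fixed order, has these two trees as its cycles, since each factor joins two cycles. Let
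$$\rho_\eta=\Bigl(\prod_v (v\ v_\eta)\Bigr)(v_0\ v_+).$$
If $B$ rejects $\eta$, then $\rho_\eta$ is an $N$-cycle. If $B$ accepts, then it has three cycles on $\{1,\dots,N\}$. As $N\ge5$ is prime, $\rho_\eta^N=1$ exactly when $B$ rejects.

The expression for $\rho_\eta^N$ is a product of an even number of transpositions, each depending on at most one bit of $\eta$. Multiplying each by $(N{+}1\ \,N{+}2)$ makes the factors even without changing the product.

For $h\in S_n$, let $\xi(h)\in\{0,1\}^k$ have $j$-th bit 1 when $(2j-1)h<(2j)h$. By Proposition 1, applied to each factor, there is a program $P$ of length $\mathrm{poly}(n)$ such that $P(g)=1$ exactly when $B$ rejects $\xi(g_3)$.

Let $Z$ be given by Lemma 3 for the two letters $a_1,a_2$ alone. Let $R$ be the string that Lemma 4 gives for $Z$ and $P$ over the whole alphabet. Put $\alpha=(1\,2\cdots n)$ and
$$w=W_\alpha\bigl(\mathrm{VETO}(Z;\mathrm{Rel}(Z),R)\bigr).$$
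On a tame table, $w(g)=\alpha^\pi$ if $Z(g)=t^\pi$ and $B$ rejects $\xi(\hat g_3)$. In every other case $w(g)=1$, by the same argument on orbits as in Lemma 4.

*The instance mapping.* The reduction generates $Z$ by the algorithm of Lemma 3. It does not need $w$. Given a uniform $\eta$ and its label, it draws $Q$ and all $g_i$ with $i\neq3$ uniformly.

If $Z(g_1,g_2)=t^\pi$, it draws $h$ uniformly subject to $\xi(h)=\eta$ and sets $g_3=h^\pi$. (To draw $h$, take a random permutation and swap the images within pairs as needed.) The new label says whether $1\alpha^\pi\in Q$ if $B$ rejects $\eta$, and whether $1\in Q$ if $B$ accepts. If $Z(g_1,g_2)$ is not a frame, then $g_3$ is drawn uniformly and the label says whether $1\in Q$.

The resulting automaton is exactly uniform, and its label is correct for $w$ whenever $g$ is tame. Run the string learner with parameters $\epsilon/4$ and $\delta/2$. It uses $\mathrm{poly}(n)$ examples. By Lemmas 3 and 5, the probability that $Z$ is faulty or some label is wrong is negligible in $n$, and so below $\delta/2$.

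*Prediction.* Consider the event that $Z(g_1,g_2)$ is a frame $t^\pi$ and exactly one of the states $1$ and $1\alpha^\pi$ lies in $Q$. It is independent of $\eta$, and by (F4) it has probability $\frac12-o(1)\geq\frac13$. To classify $\eta$, generate automata from it until this event occurs, giving up after $n$ attempts. Predict "accept" if the hypothesis agrees with the label of state 1. The error is at most
$$3\bigl(\epsilon/4+n^{-\Omega(\log n)}\bigr)+(2/3)^n\le\epsilon .$$

Conversely, suppose that branching programs are predictable. Take the least integer $b$ exceeding $n+L+1/\epsilon+1/\delta$ and a suitable constant. Encode $Q$ by $n$ bits, and each $g_i$ by $n$ numbers of $b$ bits whose ranks are the images under $g_i$, with ties broken by index. A transition in either direction can be found by counting, with $O(\log b)$ bits of memory. Acceptance of the target string is therefore computed by a branching program of size $\mathrm{poly}(b)$.

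Given a random automaton, draw a random encoding of it without ties. The result is within distance $rn^22^{-b}$ of a uniform bit string. This is negligible even over $\mathrm{poly}(b)$ examples, so the learner for branching programs yields a learner for strings. ■

## 5. Consequences for first-order representations

The reductions studied by Cohen (1998) carry Theorem 3 over to richer languages. The examples remain plain encodings of random automata.

**COROLLARY 1** *Under the assumption of Theorem 3, none of the following can be predicted in polynomial time with accuracy better than $\frac12+O(n^{-1/2})$ when the examples encode random $n$-state reversible automata:*

1. *determinate function-free clauses whose bodies use three binary predicates and one unary predicate;*
2. *CoreClassic concepts with six attributes and one primitive;*
3. *straight-line programs with six operators and one predicate.*

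**Proof:** Take $r=3$. For clauses, follow Kietz (1993). An example has the start state in its head, and its body lists the graphs of $g_1,g_2,g_3$ and the accepting states. The $j$-th letter of the target becomes the literal $p_i(X_{j-1},X_j)$ if it is $a_i$, and $p_i(X_j,X_{j-1})$ if it is $a_i^{-1}$. A last literal tests acceptance. The clause is determinate because each $g_i$ is a bijection.

For CoreClassic, use the mappings of Theorem 3 of Cohen (1998), which send an automaton to its concept graph and a string to a nest of ALL restrictions.

For straight-line programs, a value encodes $(g,Q,q)$, with $q=1$ initially. Each letter gives an operator that updates $q$, and the predicate tests $q\in Q$. ■

The simulation also says what these languages can express. A single equality constraint defines, almost everywhere, any property of a rooted table that has small formulae.

**COROLLARY 2** *Let $\varphi(g,p)$ be a property of a table and a state that is invariant under renaming the states. Suppose that for each $p$ it has a formula of size $s$ in the tests. Then there is a string $w$ of length $\mathrm{poly}(n,s)$ such that, with probability $1-o(1)$ over $g$, the property $\varphi(g,1)$ holds exactly when state 1 satisfies* (SAME-AS $(w\,a_1)$ $(a_1)$).

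**Proof:** The constraint says that $w(g)$ fixes state 1. Let $U(g)$ be the set of states where $\varphi$ fails. Define $H(g)$ as follows. If $|U(g)|\le2$, it is the identity. If $|U(g)|\ge3$ is odd, it cycles $U(g)$ in increasing order. If $|U(g)|\ge4$ is even, it swaps the two smallest elements and cycles the rest.

Then $H(g)$ is even, and $H$ has formulae of size $\mathrm{poly}(n,s)$. Proposition 1 and Lemmas 3 and 4 give a string with $w(g)=H(\hat g)^\pi$ on $\mathcal F(n,n^3)$. By invariance, this permutation moves exactly the states in $U(g)$, unless $|U(g)|\le2$. By symmetry, the probability that $|U(g)|\le2$ and $1\in U(g)$ is at most $2/n$. Now apply (F4). ■

## 6. Conclusions

On random reversible automata, a concept that follows one path is as expressive as a permutation branching program with access to the whole transition table, subject to parity and to invariance under renaming. A string can select names for the states, read transitions, and act on what it reads. As a result, learning such concepts is exactly as hard as learning nonuniform logarithmic space under the uniform distribution. Assuming that examples are typical is thus not enough to make determinate first-order concepts learnable.

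Our polynomials have large degree, and we have not tried to reduce it. It would be useful to know how short the target must be before learning becomes possible. The results on learning use three permutations, although the simulation needs only two. Finally, the construction depends on inverse letters. We do not know whether Theorem 1 remains true for strings over $a_1,\dots,a_r$ alone.

## Appendix: Random tables are tame

We prove Lemma 5 by a second moment argument over the strings $a_3v$, with $v$ a string in $a_1,a_2$. This approach follows Eberhard and Virchow (2019) and Eberhard and Jezernik (2022). Step 1 adapts the exposure argument in Eberhard (2017). We use three published results.

- **(A1)** There are constants $b>0$ and $q_0<1$ such that, if $h\in S_n$ moves $s$ points, then each irreducible character satisfies $|\chi_\lambda(h)|/\chi_\lambda(1)\le\max(\lambda_1/n,\lambda_1'/n,q_0)^{bs}$. Here $\lambda_1$ and $\lambda_1'$ are the lengths of the first row and column of $\lambda$ (Roichman, 1996).
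- **(A2)** In a primitive group of degree $n$ not containing $A_n$, every nontrivial element moves at least $(\sqrt n-1)/2$ points (Dixon & Mortimer, 1996, Sections 5.3 and 5.4).
- **(A3)** A generating set of $A_n$ or $S_n$ that contains a nontrivial element moving at most $n/4$ points has diameter $n^{O(1)}$ (Babai et al., 2004).

Let $K=\lfloor n^{1/5}\rfloor$, and let $V=\{a_1,a_2\}^K$.

**Step 1.** *Except with probability $e^{-\Omega(\sqrt n)}$, the permutation $v(g)^{-1}v'(g)$ moves at least $n/2$ points for all distinct $v,v'\in V$.*

Let $u$ be the reduced form of $v^{-1}v'$. It is nonempty and has length at most $2K$. Choose $\ell=\lfloor\sqrt n\rfloor$ independent uniform starting points. Follow $u$ from each in turn, revealing transitions as they are needed. At most $T=\ell(2K+1)$ points are ever visited.

As long as a walk has met only new points, its next transition is unrevealed, because $u$ is reduced. That transition leads to a visited point with probability at most $T/(n-T)$. So, whatever happened in earlier walks, a walk ends where it started with probability at most $(2K+1)T/(n-T)\le1/4$.

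Hence all $\ell$ starting points are fixed with probability at most $4^{-\ell}$. If $u(g)$ fixes more than $n/2$ points, then this event has conditional probability at least $2^{-\ell}$. So $u(g)$ fixes more than $n/2$ points with probability at most $2^{-\ell}$. A union bound over $4^K$ pairs completes the step.

**Step 2.** *Except with probability $e^{-\Omega(K)}$, some string of length at most $n(K+1)$ has a nontrivial value moving at most $K^2+4K$ points.*

Call a cycle *short* if its length is at most $K$. Partition $S_n$ into *cells* according to the sign and the number of short cycles of each length. A cell is *light* if its members have at most $K$ short cycles, and *heavy* otherwise. The expected number of $K$-element sets of short cycles in a random permutation is at most
$$\Bigl(1+\tfrac12+\dots+\tfrac1K\Bigr)^K\Big/K!\ \le\ 2^{-K}.$$
So the heavy cells have total probability at most $2^{-K}$.

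Consider a light cell, and let $M\ge n-K^2$ be the number of points outside short cycles. Since $M$ has $n^{o(1)}$ divisors, some integer $j$ with $K<j\le2K$ does not divide $M$. The cycle types $(j,M-j)$ and $(j,j,M-2j)$ have opposite signs. One of them, together with the short cycles, therefore defines a conjugacy class inside the cell. Call its members *targets*.

Both types have probability at least $1/(2j^2n)\ge n^{-2}$ in $S_M$, so the targets make up at least this fraction of the cell. If $h$ is a target and $d$ is the length of its longest cycle, then $j$ does not divide $d$. Hence $h^d$ is nontrivial, and it moves at most $K^2+4K$ points. It thus suffices to show that some $g_3v(g)$ with $v\in V$ is a target.

Define a class function $\psi$ on $S_n$. On heavy cells it is 1. On each light cell it is constant on the targets, vanishes elsewhere, and has mean 1. Then $0\le\psi\le n^2$. Write $f=\psi-1=\sum_\lambda f_\lambda\chi_\lambda$, so that $\sum_\lambda f_\lambda^2\le n^2$.

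If $\lambda_1\ge n-K$, then $\chi_\lambda$ is a linear combination of permutation characters on tabloids whose first row has length at least $n-K$. It therefore depends only on the numbers of short cycles. Transposing $\lambda$ multiplies the character by the sign. Since $f$ has mean zero on every cell, it follows that $f_\lambda=0$ whenever $\max(\lambda_1,\lambda'_1)\ge n-K$.

Fix $g_1,g_2$ as in Step 1, and let $X=2^{-K}\sum_{v\in V}f(g_3v(g))$. By the orthogonality relations and (A1),
$$\mathbb E_{g_3}X^2=4^{-K}\sum_{v,v'}\sum_\lambda f_\lambda^2\,\frac{\chi_\lambda\bigl(v(g)^{-1}v'(g)\bigr)}{\chi_\lambda(1)}\le n^2\bigl(2^{-K}+e^{-bK/2}\bigr).$$
Suppose that no $g_3v(g)$ is a target. Then either $X\le-\frac12$, or at least half of these permutations lie in heavy cells. Each $g_3v(g)$ is uniform, so by Markov's inequality these events have probabilities at most $4\,\mathbb EX^2$ and $2\cdot2^{-K}$. This completes the step.

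**Step 3.** *For some constant $c_0\ge3$, the probability $\gamma(n)$ that $g$ is transitive but not in $\mathcal F(n,n^{c_0})$ is $e^{-\Omega(n^{1/5})}$.*

For a divisor $d$ of $n$ with $1<d<n$, the number of partitions of the states into blocks of size $d$ is
$$M_d=\prod_{j=2}^{n/d}\binom{jd-1}{d-1}\ge2^{(d-1)(n/d-1)}\ge2^{n/4}.$$
The table preserves one of them with probability at most $M_d^{1-r}$. So it is transitive and imprimitive with probability at most $n2^{-n/4}$.

If $g$ is primitive and the conclusion of Step 2 holds, then $g$ is full by (A2). Adjoining the element of Step 2 to the generators and applying (A3) shows that $g$ has polynomial diameter.

**Step 4.** The expected number of invariant sets of size $k$ is $\binom nk^{1-r}$. Summing over $1\le k\le n/2$ shows that $g$ is intransitive with probability $O(n^{-2})$. With Step 3, this proves the second statement of Lemma 5.

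The sum over $\log n<k\le n/2$ is $n^{-\Omega(\log n)}$. Suppose that there is no invariant set with size in this range. Then every orbit of size at most $n/2$ has size at most $\log n$. Their union also has size at most $\log n$, since otherwise adding them one at a time would produce such a set. The remaining states form a single orbit.

Conditional on a given set being invariant, the restriction of $g$ to its complement is uniform. So the probability that there is an orbit of size at least $n-\log n$ that is not good is at most
$$\sum_{0\le k\le\log n}\binom nk^{1-r}\gamma(n-k)=e^{-\Omega(n^{1/5})}.$$
Outside these events $g$ is tame. ■
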